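# Fixed-Memory Estimation at Optimal Rates in Stable Open-Loop ARMAX Systems with Unit-Circle Noise Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies on-line identification and model-free state estimation for scalar ARMAX systems whose noise zeros lie anywhere in the closed unit disc, with any multiplicity. The system is stable, has known orders, runs in open loop and satisfies an instrumental variable rank condition. The noise is i.i.d. with all moments, and the input is stationary with sample covariances converging at the square-root rate in all moments. We give an algorithm, in exact arithmetic, that stores a fixed number of variables and needs no stability margin. After $k$ samples, its parameter error has order $k^{-1/2}$ in every truncated moment, and it locates each unit-circle zero to within order $1/k$. Both orders are optimal in the worst case. The algorithm also yields a state estimator with cumulative truncated mean-square error $O(\log^2k)$. If the input is absent or has a spectral density bounded above and away from zero, a further recursion is asymptotically normal, with the inverse Gaussian information as its covariance.

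## I. Introduction

Recursive identification of ARMAX models is a classical subject [1], and its difficult part is the noise polynomial $c$. Fu [2] combined instrumental variables with a value iteration on finitely many residual covariances. Theorem 2 of [2] states that this recursion is strongly consistent for Gaussian noise when the zeros of $c$ lie strictly inside the unit circle. It gives no rate.

This paper asks *how accurate a recursion of fixed size can be when the zeros may approach or reach the circle*. Such zeros appear whenever data are differenced or notch filtered.

Earlier work treats the two sides of this question separately. On the recursive side, consistency without a positive real condition was obtained by Guo and Huang [3] with regressions of growing order, and by Chen [4] by covariance matching. Lai and Ying [5] give efficient recursions for stable $c$. On the off-line side, Pham-Dinh [6] treated a known unit zero. Davis and Dunsmuir [7] established the limit law of maximum likelihood, at rate $1/k$, near the unit zero of an MA(1) model. Davis and Song [8] extended this to local likelihood maximisers for MA(2) models and outlined higher orders. We know of no earlier fixed-memory estimator that attains the off-line rates when the zeros are unknown.

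We consider stable open-loop systems of known orders, under the noise, input and rank assumptions (A1)–(A4) of Section II. The contributions are as follows:

- A fixed-memory algorithm with parameter error of order $k^{-1/2}$ in truncated moments, and error of order $1/k$ for unit-circle zeros of any multiplicity. The constants depend on $c$ only through the rank condition (Theorem 1).
- Lower bounds for Gaussian MA models. The order $1/k$ cannot be improved, and estimators based on a fixed set of sample autocovariances cannot beat $k^{-1/(4p)}$ in the worst case, where $p$ is the order of $c$ (Proposition 1).
- A fixed-memory state estimator with cumulative truncated mean-square error $O(\log^2k)$. This improves to $O(\log k)$ if there is no input or $c$ is stable (Theorem 2).
- Under the spectral condition (A5) on the input, a fixed-memory refinement whose limit covariance is the inverse Gaussian information, also when $c$ has unit-circle zeros (Theorem 3).

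## II. Problem Statements

### A. System Model

Let $\lambda=z^{-1}$ denote the delay. We observe the stationary solution of
$$a(\lambda)y_k=b(\lambda)u_k+c(\lambda)w_k,\tag{1}$$
where $a=1+\sum_{j=1}^na_j\lambda^j$, $b=\sum_{j=1}^mb_j\lambda^j$ and
$$c=1+\sum_{j=1}^pc_j\lambda^j=\prod_{i=1}^p(1-z_i\lambda),\qquad p\ge1 .$$
We call the $z_i$ the zeros of $c$, and likewise for $a$. The orders are known, and $\theta^\star$ is the vector of coefficients of $a,b,c$. "No input" means $m=0$ and $u=0$. Observation starts at time $1-n-m-p$. Put
$$\tilde\varphi_k=[-y_{k-1}\ \dots\ -y_{k-n}\ \ u_{k-1}\ \dots\ u_{k-m}]^T,$$
$$\zeta_k=[-y_{k-p-1}\ \dots\ -y_{k-p-n}\ \ u_{k-1}\ \dots\ u_{k-m}]^T .$$

We use the following assumptions.

- **(A1)** The zeros of $a$ lie in the open unit disc, and $|z_i|\le1$ for all $i$.
- **(A2)** The $w_k$ are i.i.d. with mean zero, variance $\sigma^2>0$ and all moments finite. The input is strictly stationary, has finite variance and is independent of $w$.
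- **(A3)** $R=\mathbb E[\zeta_k\tilde\varphi_k^T]$ is nonsingular.
- **(A4)** The input has all moments and, for each $s\ge1$,
$$\sup_{j\ge0,\ k\ge1}k^{-1/2}\Big\|\sum_{t=1}^k(u_tu_{t-j}-\mathbb E[u_tu_{t-j}])\Big\|_{(s)}<\infty .$$

Here $\|X\|_{(s)}=(\mathbb E|X|^s)^{1/s}$, and $|\cdot|$ is the Euclidean or Frobenius norm. Assumption (A3) is the excitation condition of [2], and is void for MA models. Assumption (A4) holds for stably filtered i.i.d. inputs with all moments. It also holds for finite sums of sinusoids with distinct frequencies in $(0,\pi)$ and independent uniform phases.

Constants $C$ may depend on the orders, on $a$ and $b$, on the law of $u$, on the moment order $s$, and on upper bounds for $\sigma^{-1}$, $|R^{-1}|$ and the moments of $w$. **Outside Section V and Appendix E, they do not otherwise depend on $c$.**

We use Whittle's inequalities [9]. For a finite vector $\mathbf w$ of distinct noise samples, a fixed vector $v$ and a fixed matrix $B$,
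$$\|v^T\mathbf w\|_{(s)}\le C|v|,\qquad \|\mathbf w^TB\mathbf w-\sigma^2\operatorname{tr}B\|_{(s)}\le C|B|.\tag{2}$$

### B. Log-Spectral Distance

Integrals are over $\lambda=e^{\mathrm i\omega}$ with respect to $d\omega/2\pi$, and $\|\cdot\|$ is the corresponding $L^2$ norm. Let $\mathcal T$ be the space of real cosine polynomials of degree at most $p$, and $\mathcal T_+$ its cone of nonnegative elements. The MA spectrum is $f=\sigma^2|c|^2\in\mathcal T_+$.

By the Fejér–Riesz theorem, each nonzero $h\in\mathcal T_+$ is uniquely $\sigma_h^2|c_h|^2$, where $c_h$ is real, $c_h(0)=1$, and its $p$ zeros lie in the closed disc. Let $s_j(h)$ be the sum of their $j$th powers. Expanding the logarithm gives the metric
$$d(h,h')=\|\log(h/h')\|=\Big[\log^2\frac{\sigma_h^2}{\sigma_{h'}^2}+2\sum_{j\ge1}\frac{(s_j(h)-s_j(h'))^2}{j^2}\Big]^{1/2}.\tag{3}$$

For $0<\delta\le1$, put $\rho=1-\delta$, $c_\delta(\lambda)=c(\rho\lambda)$ and $f_\delta=\sigma^2|c_\delta|^2$. On the circle, $|1-\rho z_i\lambda|$ is at least $\delta$ and differs from $|1-z_i\lambda|$ by at most $\delta$. Hence
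$$3^{-p}\prod_i(\delta+|1-z_i\lambda|)\le|c_\delta(\lambda)|\le\prod_i(\delta+|1-z_i\lambda|),\tag{4}$$
and the same holds for every $c_h$. Since also $\|(1-\rho z_i\lambda)^{-1}\|\le\delta^{-1/2}$, the product rule gives
$$\|\partial^lc/c_\delta\|_\infty\le C\delta^{-l}\quad(l\ge0),\qquad \|\partial^lc/c_\delta\|\le C\delta^{1/2-l}\quad(l\ge1).\tag{5}$$

The distance $d$ controls coefficients linearly and unit-circle zeros quadratically.

**Lemma 1.** *Let $0\ne h\in\mathcal T_+$, $\hat c=c_h$ and $d=d(h,f)$.*

*(a) On the circle, $\big|\log|\hat c_\delta/c_\delta|\big|\le d/\sqrt\delta$.*

*(b) The coefficients of $\hat c$ and $c$ differ by at most $Cd$.*

*(c) If $z_*$ is a zero of $c$ of multiplicity $r$ and $|z_*|=1$, then at least $r$ zeros of $\hat c$ lie within $Cd^2$ of $z_*$.*

The proof is in Appendix A.

### C. Fixed-Memory Formulation

An algorithm has *fixed memory* if it reads each sample once and stores a number of real variables depending only on $n,m,p$. Our variables are counters, estimates, filter states and running sums.

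The algorithms below use a fixed number of arithmetic operations per sample. In addition, at $O(\log^2k)$ of the first $k$ instants they solve problems of fixed size. These are linear equations, a convex program in $p+1$ variables, a spectral factorisation, and an evaluation of (3), whose series is a finite sum of dilogarithms. We take these computations to be exact.

## III. System Identification

We first estimate the ARX part. We then describe one refinement of the MA spectrum, and finally chain the refinements together.

### A. Identification of the ARX Part

As in [1], [2], let
$$R_k=\frac1k\sum_{t=1}^k\zeta_t\tilde\varphi_t^T,\qquad \mathbf r_k=\frac1k\sum_{t=1}^k\zeta_ty_t,\qquad \tilde\theta^{(k)}=R_k^{-1}\mathbf r_k .$$
Set $\tilde\theta^{(k)}=0$ if $k=0$ or $R_k$ is singular. Let $\tilde\theta^\star$ contain the coefficients of $a$ and $b$.

**Lemma 2.** *Assume (A1)–(A3). If $u$ is ergodic, then $\tilde\theta^{(k)}\to\tilde\theta^\star$ with probability 1. Under (A4),*
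$$\big\|\min\{1,|\tilde\theta^{(k)}-\tilde\theta^\star|\}\big\|_{(s)}\le Ck^{-1/2}.$$

*Proof.* The vector $\zeta_k$ is independent of $w_{k-p},\dots,w_k$, so $\mathbb E\mathbf r_k=R\tilde\theta^\star$. If $u$ is ergodic, then so is $(u,w)$, and the first claim follows.

Under (A4), let $v,v'$ be obtained from $(u,w)$ by filters with $\ell^1$ norms at most $K,K'$. Then
$$\Big\|\sum_{t=1}^k(v_tv_t'-\mathbb E[v_tv'_t])\Big\|_{(s)}\le CKK'\sqrt k.\tag{6}$$
By Minkowski's inequality it suffices to check this for delayed copies of $u$ and $w$. There it follows from (A4), and from (2) applied conditionally on $u$. The coefficients of $c$ are bounded by $2^p$, so (6) applies to $R_k$ and $\mathbf r_k$ uniformly in $c$. Finally,
$$\min\{1,|\tilde\theta^{(k)}-\tilde\theta^\star|\}\le C(|R_k-R|+|\mathbf r_k-\mathbb E\mathbf r_k|).\qquad\blacksquare$$

An error in $(a,b)$ leaks input into the residual, and this can hide a multiple zero of $f$. The next lemma shows that a few extra input lags absorb the harmful part. Put $\bar m=\max\{m,n+p-1\}$, or $\bar m=0$ if there is no input.

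**Lemma 3.** *Under (A1)–(A2), $y=\beta_0u+c\xi$. Here $\beta_0$ is a real polynomial of degree less than $p$ with coefficients bounded by $C$, and $\xi$ is obtained from $(u,w)$ by causal filters of $\ell^1$ norm at most $C$.*

The proof is in Appendix B. For any estimates $\hat a,\hat b$, it follows that
$$\tilde y:=\hat ay-\hat bu=\beta^\circ u+c\,[w+(\hat a-a)\xi],\qquad \beta^\circ=b-\hat b+(\hat a-a)\beta_0.\tag{7}$$
The polynomial $\beta^\circ$ has no constant term and has degree at most $\bar m$.

### B. One Refinement of the MA Part

Several ingredients of the refinement are known. Reweighted fitting of a linear covariance structure goes back to Anderson [10], and fitting over the cone $\mathcal T_+$ to Stoica, McKelvey and Mari [11]. Filter poles near the circle are used for resolution in [12], and tapers for roots near the circle in [13]. What we need in addition is an error bound that stays uniform down to $\delta=1/N$, where $N$ is the window length.

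A *stage* starts from $\hat a,\hat b$, a nonzero $h\in\mathcal T_+$, and numbers $\delta,N$ with $N\delta\ge1$. Put $q=(c_h)_\delta$. Wait for $p$ samples, and label the next $N$ samples $t=1,\dots,N$.

Let $\tau_t$ be proportional to $[t(N+1-t)]^{p+1}$ on this window and zero elsewhere, with $\sum\tau_t^2=1$. Write $\mathcal Fv=\sum_t\tau_tv_t\lambda^t$. The stage computes
$$Z=\mathcal F\tilde y-\sum_{j=1}^{\bar m}\hat\beta_j\,\mathcal F(\lambda^ju),\quad\text{with }\hat\beta\in\mathbb R^{\bar m}\text{ minimising }\|Z/q\|,\tag{8}$$
$$h^+=\arg\min_{g\in\mathcal T_+}\big\|(g-|Z|^2)/|q|^2\big\|.\tag{9}$$

This takes fixed memory. Pass the $\bar m+1$ tapered signals in (8) through $1/q$ and $1/q^2$, starting from rest. By Parseval's identity, the minimisers in (8) and (9) depend on the data only through sums of products of these outputs at lags $0,\dots,p$. The sums are accumulated up to $t=N$. Their tails are quadratic forms in the final filter states, and are found from Lyapunov equations.

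**Lemma 4.** *Let $0<\delta\le1$.*

*(a) Every $g\in\mathcal T$ satisfies $\|g/f_\delta\|_\infty\le C\delta^{-1/2}\|g/f_\delta\|$.*

*(b) There is $\varepsilon_0=\varepsilon_0(p)>0$ such that, if $g\in\mathcal T_+$ and $\|(g-f)/f_\delta\|\le\varepsilon_0\sqrt\delta$, then $g\neq0$ and $d(g,f)\le\sqrt\delta/2$.*

The proof is in Appendix C.

Let $\mathcal G$ be generated by the whole input and by $w_t$, $t\le-p$. Because of the waiting period, $q,\hat a,\hat b$ are $\mathcal G$-measurable.

**Lemma 5.** *Assume (A1)–(A2), and work on the event that $e^{-1}\le|q/c_\delta|\le e$ on the circle. There is a random variable $X\ge1$ with $\mathbb E[X^s\mid\mathcal G]\le C$ for each $s$, and with the following property. Put*
$$Y^2=\frac1N\sum_{t=1-p-n}^N\xi_t^2,\qquad \eta=XN^{-1/2}+|\hat a-a|\,Y .$$
*If $\eta\le\sqrt\delta$, then $\|(h^+-f)/f_\delta\|\le C\eta$.*

*Proof.* Let $\nabla$ be the forward difference. From $\tau_{t+j}=\sum_l\binom jl(\nabla^l\tau)_t$ we get, for any sequences $\tau$ and $v$,
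$$\tau\cdot(cv)=\sum_{l=0}^p\frac{\lambda^l\partial^lc}{l!}\big[(\nabla^l\tau)\cdot v\big].\tag{10}$$
Therefore
$$\mathcal Kv:=\frac{\mathcal F(cv)}q=\sum_{l=0}^p\mu_l\sum_{t=1-p}^N(\nabla^l\tau)_tv_t\lambda^t,\qquad \mu_l=\frac{\lambda^l\partial^lc}{l!\,q}.\tag{11}$$
The taper samples a fixed $C^p$ function, so $|(\nabla^l\tau)_t|\le CN^{-l-1/2}$. By (5) and $N\delta\ge1$, we have $\|\mu_l\|_\infty\le CN^l$, and $\|\mu_l\|\le CN^{l-1/2}$ for $l\ge1$. In particular,
$$\|\mathcal Kv\|^2\le \frac CN\sum_{t=1-p}^Nv_t^2.\tag{12}$$

*Bias.* Put $W=\mathcal Kw$ and
$$\bar f=\mathbb E[|W|^2\mid\mathcal G]=\sigma^2\sum_t\Big|\sum_l\mu_l(\nabla^l\tau)_t\Big|^2.$$
The term $l=0$ alone gives $f/|q|^2$. By the triangle inequality in $\ell^2$, the square roots of $\bar f$ and $f/|q|^2$ differ by at most $C\sum_{l\ge1}N^{-l}|\mu_l|$. Thus
$$\|\bar f\|_\infty\le C,\qquad\big\|\bar f-f/|q|^2\big\|\le CN^{-1/2}.\tag{13}$$

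*Fluctuation.* For a real $\mathcal G$-measurable function $\nu$, let $Q(\nu)=\int\nu(|W|^2-\bar f)$. This is a centred quadratic form in $w_{1-p},\dots,w_N$. Its matrix is a sum over $l,l'$ of matrices with entries
$$(\nabla^l\tau)_t(\nabla^{l'}\tau)_{t'}\int\nu\mu_l\bar\mu_{l'}\lambda^{t-t'} .$$
Each Fourier coefficient occurs at most $N+p$ times, so the Frobenius norm is at most $CN^{-1/2}\|\nu\|$. By (2), every conditional $L^s$ norm of $Q(\nu)$ has a bound of the same form.

*Input and ARX error.* Let $\Pi$ be the orthogonal projection onto the span of the functions $\mathcal F(\lambda^ju)/q$. It is $\mathcal G$-measurable and has rank at most $\bar m$. By (7) and (8),
$$Z/q=W+\Xi,\qquad\Xi=-\Pi W+(I-\Pi)\mathcal K[(\hat a-a)\xi].$$
By (12), each coordinate of $\Pi W$ in an orthonormal basis is a linear form in the noise with coefficient norm at most $CN^{-1/2}$. Hence $\sqrt N\|\Pi W\|$ has bounded conditional moments.

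*Conclusion.* Let $\nu_0,\dots,\nu_p$ be an orthonormal basis of $\mathcal T/|q|^2$. Lemma 4(a) gives $\|\nu_j\|_\infty\le C\delta^{-1/2}$, and so $\|\sqrt\delta\,\nu_j^2\|\le C$. Therefore
$$X=1+\sqrt N\Big(\|\Pi W\|+\sum_j|Q(\nu_j)|+\sum_j|Q(\sqrt\delta\,\nu_j^2)|\Big)$$
has bounded conditional moments. By (12), $\|\Xi\|\le C\eta$. If $\eta\le\sqrt\delta$, then
$$\|\nu_jW\|^2=\int\nu_j^2\bar f+\delta^{-1/2}Q(\sqrt\delta\,\nu_j^2)\le C.$$
Together with (13), this gives
$$\Big|\int\nu_j\frac{|Z|^2-f}{|q|^2}\Big|\le\frac C{\sqrt N}+|Q(\nu_j)|+2\|\nu_jW\|\,\|\Xi\|+\|\nu_j\|_\infty\|\Xi\|^2\le C\eta .$$
So the orthogonal projection of $|Z/q|^2$ onto $\mathcal T/|q|^2$ lies within $C\eta$ of $f/|q|^2$. Projecting it further onto the closed convex cone $\mathcal T_+/|q|^2$ gives $h^+/|q|^2$. This last projection is nonexpansive and fixes $f/|q|^2$. $\blacksquare$

### C. On-line Identification of ARMAX Models

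By Lemma 1(a), an estimate with $d(h,f)\le\sqrt\delta$ supplies a filter to which Lemma 5 applies. By Lemma 4(b), a successful stage then halves this bound.

Repeating such a step resembles the recursive preconditioning of [14]. To avoid a logarithmic loss, we make the early stages more reliable than the late ones and limit how far a late stage can move the estimate. This device is borrowed from phase estimation [15].

---

**Algorithm 1** (Fixed-Memory Identification)

**Initialisation:** Set $k_0=0$. Until the first epoch ends, report $\theta^{(k)}=0$ and $h^{(k)}=1$. Update $R_k$ and $\mathbf r_k$ at every sample.

**Main loop:** In epoch $J=1,2,\dots$:

- Take $\hat a,\hat b$ from $\tilde\theta^{(k_{J-1})}$, and set $h_0=1$.
- For $i=0,\dots,J$:
  - Run a stage (8)–(9) with $h=h_i$, $\delta=4^{-i}$ and $N=N_i=2^{2J-i}+2^{J+i}$.
  - Set $h_{i+1}=h^+$ if $h^+\ne0$ and either $i=0$ or $d(h^+,h_i)\le2^{1-i}$. Otherwise set $h_{i+1}=h_i$.
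- Let $k_J$ be the current time. For $k_J\le k<k_{J+1}$, report $h^{(k)}=h_{J+1}$, and form $\theta^{(k)}$ from $\tilde\theta^{(k_J)}$ and the coefficients of $c_{h_{J+1}}$.

---

The length of epoch $J$ lies between $4^J+p$ and $C4^J$, so $k_J$ has order $4^J$. Put
$$\mathcal D_k=|\theta^{(k)}-\theta^\star|+d(h^{(k)},f).$$
By (3), this also bounds the error in $\log\sigma^2$. The main result is the following.

**Theorem 1.** *Assume (A1)–(A3). Algorithm 1 has these properties.*

*(i) If $u$ is ergodic, then $\mathcal D_k\to0$ with probability 1.*

*(ii) Under (A4), for all $s\ge1$ and $k\ge1$,*
$$\|\min\{1,\mathcal D_k\}\|_{(s)}\le Ck^{-1/2}.\tag{14}$$
*Also, $\mathcal D_k=o(k^{-1/2}\log^\varepsilon k)$ with probability 1, for every $\varepsilon>0$.*

*(iii) Under (A4), let $z_*$ be a unit-circle zero of $c$ of multiplicity $r$. Let $\Delta_k$ be the distance from $z_*$ to the $r$th nearest zero of $c_{h^{(k)}}$. Then $\|\Delta_k\|_{(s)}\le C/k$ for all $s\ge1$ and $k\ge1$.*

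*The constants depend on $c$ only through an upper bound for $|R^{-1}|$.*

*Proof.* Fix an epoch $J$. Let $A_i$ be the event that $d(h_l,f)\le2^{-l}$ for $1\le l\le i$, so that $A_0$ is certain.

On $A_i$, the hypothesis of Lemma 5 holds at stage $i$. For $i=0$ this is because $q=c_\delta=1$, and for $i\ge1$ it is Lemma 1(a). Let $X_i,Y_i,\eta_i$ be the variables of Lemma 5, with $X_i=1$ off $A_i$.

By Lemmas 5 and 4(b), there is a constant $\varepsilon_1>0$ such that $A_i$ and $\eta_i\le\varepsilon_12^{-i}$ imply $d(h^+,f)\le2^{-i-1}$. The triangle inequality shows that $h^+$ is then accepted. Thus
$$A_i\cap\{\eta_i\le\varepsilon_12^{-i}\}\subset A_{i+1}.\tag{15}$$
Whatever happens in later stages, the acceptance rule gives
$$d(h_{J+1},f)\le2^{-i}+\sum_{l\ge i}2^{1-l}=5\cdot2^{-i}\quad\text{on }A_i,\quad1\le i\le J+1.\tag{16}$$

(i) Fix $i$ and let $J\to\infty$. Since $N_i\ge2^{-i}4^J$, the Borel–Cantelli lemma gives $X_iN_i^{-1/2}\to0$. The ratio $k_J/N_i$ is bounded, so $Y_i$ is bounded by the ergodic theorem. Lemma 2 then gives $\eta_i\to0$ with probability 1. By (15) and induction on $i$, each $A_i$ holds for all large $J$. Now apply (16) and Lemma 1(b).

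(ii) The $Y_i$ have bounded moments, and $N_i\ge2^{J+i}$. Lemma 2 and Hölder's inequality give
$$\big\|X_iN_i^{-1/2}+\min\{1,|\hat a-a|\}Y_i\big\|_{(s)}\le C2^{-(J+i)/2},\qquad\mathbb P(|\hat a-a|>1)\le C2^{-sJ}.$$
By (15) and Markov's inequality, $\mathbb P(A_i\setminus A_{i+1})\le C2^{-s(J-i)/2}$. Summing over the earlier stages and using (16),
$$\mathbb P\big(d(h_{J+1},f)>5\cdot2^{-i}\big)\le C2^{-s(J-i)/2},\qquad1\le i\le J+1.$$
Since $s$ is arbitrary, every moment of $2^J\min\{1,d(h_{J+1},f)\}$ is bounded. Lemmas 1(b) and 2 give (14).

The estimate is constant between the times $k_J$, and $\mathbb P(\mathcal D_{k_J}>2^{-J}J^{\varepsilon/2})\le CJ^{-s\varepsilon/2}$ for large $J$. This is summable for large $s$, which proves the almost sure rate.

(iii) Lemma 1(c) and $\Delta_k\le2$ give $\Delta_k\le C\min\{1,\mathcal D_k\}^2$. Apply (14). $\blacksquare$

### D. Lower Bounds

The order $k^{-1/2}$ is already optimal for regular Gaussian models [1]. The next result shows that the order $1/k$ is optimal too. It also explains why the filters must adapt. Factorising a fixed set of sample covariances, which is the target of the iteration in [2], cannot give (14).

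**Proposition 1.** *Let $n=m=0$ and let the noise be Gaussian.*

*(a) Let $p=2$ and $\sigma=1$. There is $\kappa>0$ such that, for every $k$ and every estimator, some $c$ with nonreal unit-circle zeros has its upper zero missed by at least $\kappa/k$ with probability at least $1/3$.*

*(b) Fix $H\ge p\ge1$. There is $\kappa>0$ such that the following holds for all large $k$. Every estimator of $c$ that is a function of*
$$\hat r_j=\frac1k\sum_{t=1}^ky_ty_{t-j},\qquad0\le j\le H,$$
*has error at least $\kappa k^{-1/(4p)}$ with probability at least $1/3$, for some $c$ satisfying (A1) and some $\sigma^2\in[1,2]$.*

The proof is in Appendix D.

## IV. Model-free State Estimation

The state estimator of [2] inverts the estimated $c$, and its analysis needs $c$ to be stable. Tsiamis and Pappas [16] obtain polylogarithmic prediction regret for a stable Kalman filter, using regressions of growing order. Here we use a filter of fixed order whose input is faded in slowly.

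### A. Estimation of the Noise

For $J\ge1$, put $N=4^J$ and $\delta=1/N$. Take $\hat a,\hat b,\hat c$ from $\theta^{(k_J)}$, and let $q=\hat c_\delta$. Use the local time $t=k-k_J$, for $1\le t\le M=k_{J+2}-k_J$.

Fix a piecewise polynomial $C^p$ function $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. Put $\chi_t=\chi((t-p)/N)$ and $U_t=[u_{t-1}\ \dots\ u_{t-\bar m}]^T$. Starting from rest, compute
$$\bar y=q^{-1}(\chi\cdot\tilde y),\qquad\Phi=q^{-1}(\chi\cdot U),\qquad S_t=NI+\sum_{j=1}^t\Phi_j\Phi_j^T,$$
$$\hat w_t=\bar y_t-\Phi_t^TS_t^{-1}\sum_{j=1}^t\Phi_j\bar y_j.\tag{17}$$
We use (17) as the noise estimate during epoch $J+2$, where $\chi_t=1$. Set $\hat w_k=0$ for $k\le k_2$. Only two such filters run at any time.

Let $\gamma=1-\max_i|z_i|$ and $L_k=1+\bar m\log\min\{k,1/\gamma\}$, with $1/0=\infty$.

**Lemma 6.** *Assume (A1)–(A4), and let $B_J=\{\mathcal D_{k_J}\le1\}$. Then $\mathbb P(B_J^c)\le C/N$ and*
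$$\mathbb E\Big[1_{B_J}\sum_{k_{J+1}<k\le k_{J+2}}(\hat w_k-w_k)^2\Big]\le CL_N .$$

*Proof.* By (14), the first claim holds and $\Lambda=1+\sqrt N\min\{1,\mathcal D_{k_J}\}$ has bounded moments. Work on $B_J$, and condition on the input and the noise up to time $k_J$. This fixes $\Lambda$, $q$ and $\Phi$.

Put $d=d(h^{(k_J)},f)$ and $\delta'=\max\{\delta,d^2\}$, so that $\delta'\le\min\{1,\Lambda^2\delta\}$. By (4) and Lemma 1(a),
$$|c_\delta|\le C|c_{\delta'}|\le C|\hat c_{\delta'}|\le C\Lambda^{2p}|q|.\tag{18}$$
The function $g=\log|c/q|^2$ has mean zero. By (3) and $1-\rho^j\le\min\{1,j\delta\}$, it satisfies $\|g\|\le d+C\sqrt\delta$. Since $c/q$ has mean one,
$$\|c/q-1\|^2=\int(e^g-1-g)\le\|g\|^2\max\{1,\|c/q\|_\infty^2\}\le C\Lambda^{4p+2}/N.\tag{19}$$

Identify $\beta^\circ$ with its coefficient vector, and take $\mu_l$ as in (11). By (7) and (10), $\bar y_t=\Phi_t^T\beta^\circ+\chi_tw_t+\epsilon_t$, where
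$$\epsilon=(c/q-1)(\chi\cdot w)+\sum_{l=1}^p\mu_l[(\nabla^l\chi)\cdot w]+\sum_{l=0}^p\mu_l[(\nabla^l\chi)\cdot(\hat a-a)\xi].$$
Here $|\nabla^l\chi|\le CN^{-l}$, and $\nabla^l\chi$ vanishes for $t\le0$.

At each time, the first two terms are linear forms in noise samples after $k_J$. By (5), (18) and (19), their coefficient norms are at most $C\Lambda^{2p+1}N^{-1/2}$. The last term has $\ell^2$ norm over $t\le M$ at most
$$C\Lambda^{2p}|\hat a-a|\Big(\sum_{t=1-n}^M\xi_t^2\Big)^{1/2}.$$
Since $M\le CN$ and $|\hat a-a|+|\beta^\circ|\le C\Lambda N^{-1/2}$, the variable
$$\mathcal E=1_{B_J}\Big(N|\beta^\circ|^2+\sum_{t=1}^M\epsilon_t^2\Big)$$
has bounded unconditional moments.

From (17),
$$\hat w_t-\chi_tw_t=\epsilon_t+\Phi_t^TS_t^{-1}\Big(N\beta^\circ-\sum_{j\le t}\Phi_j\epsilon_j\Big)-\Phi_t^TS_t^{-1}\sum_{j\le t}\Phi_j\chi_jw_j .$$
Let $\ell_t=\Phi_t^TS_t^{-1}\Phi_t$. By the Cauchy–Schwarz inequality, the square of the second term is at most $\ell_t\mathcal E$. The third term has conditional second moment at most $\sigma^2\ell_t$.

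Since $\ell_t=1-\det S_{t-1}/\det S_t$,
$$\sum_{t\le M}\ell_t\le\log\det(S_M/N)\le\bar m\log\Big(1+\|1/q\|_\infty^2\,\frac1N\sum_{t\le M}|U_t|^2\Big).$$
By (4) and (18), $\|1/q\|_\infty\le C\Lambda^{2p}\min\{N,1/\gamma\}^p$. Hence $\|1_{B_J}\sum\ell_t\|_{(2)}\le CL_N$. Summing the three terms and applying the Cauchy–Schwarz inequality to $\mathcal E\sum\ell_t$ proves the lemma. $\blacksquare$

### B. Estimation of the State

Let $n\ge m$ and $n\ge p$, and pad $b,c$ with zeros. Unrolling the observable canonical realisation used in [2] gives the state components
$$x_{k,i}=\sum_{j=1}^i\big(-a_{n-i+j}y_{k-j}+b_{n-i+j}u_{k-j}+c_{n-i+j}w_{k-j}\big),\qquad1\le i\le n.\tag{20}$$
Define $\hat x_k$ by replacing $\theta^\star$ with $\theta^{(k-1)}$ and $w$ with $\hat w$. It uses only data from before time $k$.

**Theorem 2.** *Assume (A1)–(A4), $n\ge m$ and $n\ge p$. For $k\ge2$,*
$$\sum_{t=1}^k\mathbb E\min\{1,|\hat x_t-x_t|^2\}\le CL_k\log k .$$
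*The right side is $O(\log^2k)$ in all cases. It is $O(\log k)$ if there is no input or if $c$ is stable.*

*Proof.* The estimated coefficients of $c$ are bounded by $2^p$. Thus (20) gives
$$|\hat x_t-x_t|\le C\mathcal D_{t-1}\sum_{j=1}^n(|y_{t-j}|+|u_{t-j}|+|w_{t-j}|)+C\sum_{j=1}^p|\hat w_{t-j}-w_{t-j}| .$$
By (14) and Hölder's inequality, the truncated square of the first term has mean at most $C/t$. By Lemma 6, the truncated squares of the second term contribute at most $CL_k$ per epoch in expectation. There are $O(\log k)$ epochs. $\blacksquare$

The order $\log k$ cannot be lowered in general, even for a known model. For $y_k=w_k-w_{k-1}$ with Gaussian noise, the observations determine the noise only up to a common shift. The state $-w_{k-1}$ is therefore conditionally Gaussian with variance of order $1/k$.

## V. Asymptotically Efficient Identification

Algorithm 1 has the optimal order but not the optimal constant. We now use $\hat w$ in an averaged Gauss–Newton correction, in the tradition of Hannan and Rissanen [17] and of [5]. In this section the system is fixed, and constants may depend on $c$. We add one assumption.

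- **(A5)** There is no input, or $u$ has mean zero and a spectral density bounded above and away from zero.

### A. The Limit Covariance

Let $\varphi_k=[\tilde\varphi_k^T\ w_{k-1}\ \dots\ w_{k-p}]^T$, and let $F_v$ be the spectral density of $v^T\varphi_k$. The Gaussian information per sample in the direction $v$ is $\sigma^{-2}\mathcal I(v)$, where
$$\mathcal I(v)=\int F_v/|c|^2 .$$
This may be infinite. Let $V$ be the subspace on which it is finite. Let $\Gamma$ be the inverse of the quadratic form $\mathcal I$ on $V$, extended by zero on $V^\perp$.

If $c$ is stable, then $\sigma^2\Gamma$ is the usual asymptotic Cramér–Rao bound for Gaussian noise [1]. With no input, it is that bound for the invertible ARMA model left when the unit-circle factor of $c$ is known and removed, expressed in the original coefficients. This follows from (24) in Appendix E.

**Lemma 7.** *Assume (A1)–(A3) and (A5). Put $\psi=c_\delta^{-1}\varphi$, $\mathcal I_\delta=\mathbb E[\psi_k\psi_k^T]$ and $\pi^\delta=\mathcal I_\delta^{-1}\psi$. Then $\Gamma$ is well defined and $|\mathcal I_\delta^{-1}|\le C$. As $\delta\to0$, $\pi_k^\delta$ converges in mean square to $\pi_k$, where $\pi$ is obtained from $(u,w)$ by a stable strictly causal filter and has covariance $\Gamma$. Moreover, with $\kappa=1/(4p+2)$,*
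$$\mathbb E\big|[(1-c/c_\delta)\pi^\delta]_k\big|^2\le C\delta^\kappa.\tag{21}$$

The proof is in Appendix E.

### B. The Averaged Correction

For $J\ge1$, let $\hat\theta=\theta^{(k_J)}$, with noise polynomial $\hat c$. This time take $\delta=2^{-\sqrt J}$ and $q=\hat c_\delta$. Let $\hat\varphi$ be $\varphi$ with $w$ replaced by $\hat w$. During epochs $J+1$ and $J+2$, compute from rest
$$\hat\psi=q^{-1}\hat\varphi,\qquad e=\hat w+q^{-1}(y-\hat w-\hat\varphi^T\hat\theta).$$
Let $\hat{\mathcal I}$ be the average of $\hat\psi_k\hat\psi_k^T$ over epoch $J+1$. For $k$ in epoch $J+2$, put
$$\vartheta_k=\hat\theta+\hat{\mathcal I}^{\dagger}\hat\psi_ke_k,\qquad\bar\theta^{(k)}=\frac1k\sum_{t=1}^k\vartheta_t,$$
where $\dagger$ denotes the pseudo-inverse and $\vartheta_k=0$ for $k\le k_2$. This recursion also has fixed memory.

**Theorem 3.** *Under (A1)–(A5), for each fixed system, $\sqrt k(\bar\theta^{(k)}-\theta^\star)$ converges in law to $\mathcal N(0,\sigma^2\Gamma)$.*

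*Proof.* Put $N=4^J$, and call epochs $J+1$ and $J+2$ the *run*. Write $\tilde O(x)$ for a quantity that, with probability 1, is $O(xN^\varepsilon)$ for every $\varepsilon>0$. Any fixed power of $J$ or $1/\delta$ is $\tilde O(1)$.

We use the following fact repeatedly. If $O(N)$ random variables have $L^s$ norms uniformly $O(xN^\varepsilon)$ for all $s$ and $\varepsilon$, then their maximum is $\tilde O(x)$. It follows from Markov's inequality and the Borel–Cantelli lemma. Below, $\sum'$ denotes a sum over an initial segment of epoch $J+2$, and all bounds are uniform in the segment.

*Step 1: the regressors.* Let $\tilde w=\hat w-w$. By Lemma 6 and the Borel–Cantelli lemma, the sum of $\tilde w_k^2$ over epochs $J$ to $J+2$ is eventually at most $J^3$. By Theorem 1, $\hat\theta-\theta^\star=\tilde O(N^{-1/2})$.

The impulse responses $(\alpha_j)$ of $1/q$ and $1/c_\delta$ are dominated by that of $(1-\rho\lambda)^{-p}$. They therefore satisfy
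$$\sum_j(1+j)|\alpha_j|\le C\delta^{-p-1}.\tag{22}$$
In particular, $1/q-1/c_\delta=(c_\delta-q)/(qc_\delta)$ has $\ell^1$ norm $\tilde O(N^{-1/2})$.

The difference $\hat\psi-\psi$ has three sources: the error $\tilde w$, the change of filter, and the start from rest. The bounds just given control each of them, so that $\sum_{\rm run}|\hat\psi-\psi|^2=\tilde O(1)$. With (6), this yields
$$\hat{\mathcal I}=\mathcal I_\delta+\tilde O(N^{-1/2}),\qquad{\sum}'(\hat\psi\hat\psi^T-\hat{\mathcal I})=\tilde O(\sqrt N),\qquad{\sum}'\psi w=\tilde O(\sqrt N).$$
By Lemma 7, $\hat{\mathcal I}$ is eventually invertible, and $\hat{\mathcal I}^{-1}=\mathcal I_\delta^{-1}+\tilde O(N^{-1/2})$.

We also have $\sum'(\hat\psi-\psi)w=\tilde O(1)$. Indeed, $\hat\psi_k-\psi_k$ is determined by the input and the noise before time $k$. Stop this martingale just before $\sum'|\hat\psi-\psi|^2$ exceeds $N^\varepsilon$. By Doob's inequality, the stopped martingale exceeds $N^\varepsilon$ with probability at most $CN^{-\varepsilon}$, which is summable in $J$.

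*Step 2: linearisation.* Since $y-\hat w-\hat\varphi^T\theta^\star=-c\tilde w$,
$$e=w+\epsilon-\hat\psi^T(\hat\theta-\theta^\star),\qquad\epsilon=\tilde w-q^{-1}(c\tilde w).$$
Here $\sum_{\rm run}\epsilon^2=\tilde O(1)$. Substituting into $\vartheta$ and using Step 1 gives
$${\sum}'(\vartheta_k-\theta^\star)={\sum}'\pi_k^\delta w_k+{\sum}'\pi_k^\delta\epsilon_k+\tilde O(1).\tag{23}$$

*Step 3: the remainder.* Write $g=1-c/c_\delta=\sum_jg_j\lambda^j$. Let $\tilde w^\circ$ equal $\tilde w$ on the run and zero elsewhere. The sequences $\epsilon$ and $g\tilde w^\circ$ differ only through $p$ initial values and the change of filter. Their difference thus has $\ell^1$ norm $\tilde O(1)$ on the run. Shifting the summation index gives
$${\sum}'\pi_k^\delta\epsilon_k={\sum}'\tilde w_k\sum_jg_j\pi^\delta_{k+j}+\tilde O(1),$$
because a shift by $j$ creates at most $2j$ boundary terms, and these are controlled by (22).

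The inner sum has the same second moment as the process in (21). The numbers $\delta^{\kappa/2}$ are summable in $J$. By Markov's inequality, the squares of the inner sums therefore eventually add up to at most $N\delta^{\kappa/2}$ over the epoch. Hence
$$\Big|{\sum}'\pi_k^\delta\epsilon_k\Big|\le J^{3/2}\delta^{\kappa/4}\sqrt N+\tilde O(1)=o(\sqrt N).$$

*Step 4: the limit.* Sum (23) over the epochs. By Lemma 7, replacing each $\pi_t^\delta$ with $\pi_t$ changes the martingale term by a variable with second moment $o(k)$. Thus
$$\sqrt k(\bar\theta^{(k)}-\theta^\star)=k^{-1/2}\sum_{t=1}^k\pi_tw_t+o_{\mathbb P}(1).$$
By (6), $k^{-1}\sum_{t\le k}\pi_t\pi_t^T\to\Gamma$ in probability. The Lindeberg condition holds by stationarity. The martingale central limit theorem completes the proof. $\blacksquare$

## VI. Conclusion

Under (A1)–(A4), fixed memory suffices to identify an ARMAX system at the optimal orders wherever its noise zeros lie in the closed unit disc. The same construction gives a model-free state estimator and, under (A5), an estimator with the inverse Gaussian information as its limit covariance. The key step is that a log-spectral error of $\sqrt\delta$ is enough to build a filter whose output halves that error bound.

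Three questions remain open. The proofs use the independence of input and noise, so they do not cover the closed-loop LQG problem of [2]. We have not analysed finite-precision arithmetic. We also do not know whether the second logarithm in Theorem 2 is needed when an input and a unit-circle zero are both present.

## Appendix A: Proof of Lemma 1

(a) We have
$$\log|\hat c_\delta/c_\delta|=-\operatorname{Re}\sum_{j\ge1}\frac{s_j(h)-s_j(f)}j(\rho\lambda)^j .$$
Apply the Cauchy–Schwarz inequality, (3) and $\sum_{j\ge1}\rho^{2j}\le1/\delta$.

(b) By Newton's identities, the coefficients are polynomials in $s_1,\dots,s_p$. These power sums are bounded by $p$, and $|s_j(h)-s_j(f)|\le jd$.

(c) Assume $d>0$, and put $\delta=d^2$. Let $K\ge2$. If $K\delta>1$, every zero $\hat z_i$ of $\hat c$ is within $2K\delta$ of $z_*$. Otherwise apply (a) and (4) at $\lambda=\bar z_*$, at both scales $\delta$ and $K\delta$. This gives
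$$\prod_i\frac{\delta+|\hat z_i-z_*|}{K\delta+|\hat z_i-z_*|}\le C\prod_i\frac{\delta+|z_i-z_*|}{K\delta+|z_i-z_*|}\le CK^{-r},$$
with $C$ depending only on $p$. If fewer than $r$ of the $\hat z_i$ lie within $K\delta$ of $z_*$, the left side is at least $2^{-p}K^{1-r}$. This is impossible once $K>2^pC$. $\blacksquare$

## Appendix B: Proof of Lemma 3

Choose $1<\varrho_2<\varrho_1<\varrho$ such that $G=b/a$ is analytic on $|\lambda|\le\varrho$. Write $c=c'c''$, where $c'$ collects the factors with $|z_i|\ge1/\varrho_1$.

For such a factor, write $G=G(1/z_i)+(1-z_i\lambda)G_1$. On $|\lambda|=\varrho$ we have $|1-z_i\lambda|\ge\varrho/\varrho_1-1$. By the maximum principle, $\sup|G_1|\le C\sup|G|$ on that disc. Repeating this for every factor of $c'$ gives $G=\beta_0+c'G'$, where $\deg\beta_0<p$ and both $\beta_0$ and $G'$ are bounded by $C$ on the disc.

On $|\lambda|\le\varrho_2$ we have $|c''|\ge(1-\varrho_2/\varrho_1)^p$. By Cauchy's estimate, the Taylor coefficients of $G''=G'/c''$ are at most $C\varrho_2^{-j}$. We may take real parts of all coefficients in $G=\beta_0+cG''$. Now put $\xi=G''u+a^{-1}w$. $\blacksquare$

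## Appendix C: Proof of Lemma 4

The Remez inequality [18] states that a real polynomial $P$ of degree at most $D$ satisfies $\sup_I|P|\le(4|I|/|E|)^D\sup_E|P|$ for every subset $E$ of positive measure in an interval $I$.

Let $I$ be an arc with centre $\omega_0$ and half-length $\delta\le1$. The substitution $t=\tan((\omega-\omega_0)/2)$ writes $g\in\mathcal T$ as $P(t)/(1+t^2)^p$ with $\deg P\le2p$. The denominator and the Jacobian are bounded above and below. Hence, for $g\ne0$ and $x>0$,
$$\big|\{\omega\in I:|g|\le x\sup_I|g|\}\big|\le Cx^{1/(2p)}|I|.\tag{$*$}$$
By (4), $f_\delta$ varies by at most a constant factor on $I$.

(a) By $(*)$, $|g|\ge\sup_I|g|/C$ on half of $I$. Centre $I$ at a maximum of $|g|/f_\delta$ and integrate.

(b) Let $\nu=(g-f)/f_\delta$ and $\|\nu\|\le\varepsilon\sqrt\delta$, with $\varepsilon$ small. By (a), $\|\nu\|_\infty\le C\varepsilon$. Choose points $\lambda_i$ on the circle with $z_i\lambda_i=|z_i|$, and take the $p$ arcs of half-length $\delta$ centred at them.

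Outside these arcs, $|1-z_i\lambda|\ge\sin\delta$ for all $i$, so $f_\delta\le Cf$ by (4). There $|\log(g/f)|\le C|\nu|$, and this region contributes at most $C\varepsilon^2\delta$ to $d(g,f)^2$.

Each arc $I$ contains a point at angular distance at least $\delta/(2p)$ from every $\lambda_i$. Thus $M=\sup_If\ge\sup_If_\delta/C$. It follows that $|g-f|\le C\varepsilon M$ on $I$, and that $M/2\le\sup_Ig\le2M$. In particular $g\ne0$.

By $(*)$ for $f$ and $g$, the mean of $\log^4(g/f)$ over $I$ is at most $C$. Where $f\ge\sqrt\varepsilon M$, we have $|\log(g/f)|\le C\sqrt\varepsilon$. The rest of $I$ has relative measure at most $C\varepsilon^{1/(4p)}$. By the Cauchy–Schwarz inequality, $I$ contributes at most $C\varepsilon^{1/(8p)}\delta$.

Altogether $d(g,f)^2\le C\varepsilon^{1/(8p)}\delta$, with $C$ depending only on $p$. Choose $\varepsilon_0$ so that this is at most $\delta/4$. $\blacksquare$

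## Appendix D: Proof of Proposition 1

We use the two-point argument. If two laws have total variation distance at most $1/3$, then under one of them any estimator errs by at least half the parameter separation with probability at least $1/3$.

(a) Compare $c=1+\lambda^2$ with $c=1+\varepsilon\lambda+\lambda^2$, for small $\varepsilon>0$. Their upper zeros lie on the circle and are at least $\varepsilon/2$ apart. Let $K$ be the number of observations, increased by one if it is odd.

Let $G$ be the $K\times K$ matrix with ones next to the diagonal and zeros elsewhere. The two covariance matrices satisfy $T_0\succeq G^2$ and $T_\varepsilon-T_0=2\varepsilon G+\varepsilon^2I$. The eigenvalues $2\cos(\pi j/(K+1))$ of $G$ have modulus at least $|4j-2K-2|/(K+1)$. Since $K$ is even,
$$|T_0^{-1/2}(T_\varepsilon-T_0)T_0^{-1/2}|\le2\varepsilon|G^{-1}|+\varepsilon^2|G^{-2}|\le C(\varepsilon K+\varepsilon^2K^2).$$
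When this norm is small, the Gaussian Kullback–Leibler divergence is at most its square. Take $\varepsilon=4\kappa/k$ with $\kappa$ small, and apply Pinsker's inequality.

(b) Compare the spectra $f^0=|1-\lambda|^{2p}$ and $f^1=f^0+\varepsilon$, where $\varepsilon=\kappa'k^{-1/2}$. Their innovation variances are 1 and $\sigma_1^2$, with $\sigma_1^2\to1$. Since $f^0\le\omega^{2p}$,
$$\log\sigma_1^2=\int\log(1+\varepsilon/f^0)\ge\varepsilon^{1/(2p)}/C .$$
Both spectra have $\sigma^2c_p=(-1)^p$. So the two values of $c_p$ differ by $1-\sigma_1^{-2}\ge\varepsilon^{1/(2p)}/C$.

Under $f^0$, Bartlett's theorem shows that $\sqrt k(\hat r-\mathbb E\hat r)$ converges in law to $\mathcal N(0,\Omega)$, where $\Omega_{jl}=2\int(f^0)^2\cos j\omega\cos l\omega$. This matrix is positive definite. The same limit holds under $f^1$, since adding independent white noise of variance $\varepsilon$ changes this vector by $o(1)$ in mean square.

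We use Theorem 4.1 of [19]. It states that vectors of centred Gaussian polynomials of bounded degree that converge in law also converge in total variation, provided the Gram matrix of their gradients has expected determinant bounded away from zero.

Here the components are quadratic forms with bounded Frobenius norms and operator norms $O(k^{-1/2})$. By (2), the Gram matrix of their gradients converges to $2\Omega$ in every $L^s$, so the theorem applies. The two means of $\sqrt k\,\hat r$ differ by $\kappa'$ in the first coordinate only. For small $\kappa'$ and large $k$, the two laws of $\hat r$ are therefore within $1/3$ in total variation. $\blacksquare$

## Appendix E: Proof of Lemma 7

Identify $v$ with polynomials $v_a,v_b,v_c$ without constant terms. By (1),
$$v^T\varphi=a^{-1}\big[(av_b-bv_a)u+(av_c-cv_a)w\big].\tag{24}$$
Let $P_v=(av_b-bv_a,\ av_c-cv_a)$. By (A5), $F_v$ is bounded above and below by constant multiples of $|P_v|^2$. Hence $v\in V$ exactly when the unit-circle factor of $c$ divides $P_v$. For such $v$, (5) gives $\|P_v/c_\delta\|_\infty\le C|v|$.

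Suppose $v^T\varphi_k=0$ almost surely. Correlating with $\zeta_k$ and using (A3) gives $v_a=v_b=0$, and then $v_c=0$. Since $|c_\delta|$ and $|c|$ are at most $2^p$, both $\mathcal I_\delta$ and $\mathcal I$ are bounded below by $I/C$. So $\Gamma$ is well defined and $|\mathcal I_\delta^{-1}|\le C$.

Fix a unit vector $x$, and put $v=\mathcal I_\delta^{-1}x=v'+v''$, with $v'\in V$ and $v''\perp V$. Then $|v|\le C$ and $v^T\mathcal I_\delta v\le C$, so $\|P_v/c_\delta\|\le C$.

Let $\lambda_0$ be a root of $c$ of multiplicity $r$ on the circle. On the arc of length $\delta$ about $\lambda_0$ we have $|c_\delta|\le C\delta^r$. So the root mean square of $P_v$ on this arc is at most $C\delta^{r-1/2}$. Rescale the arc to unit length and use the equivalence of norms on polynomials of bounded degree. This gives
$$|\partial^jP_v(\lambda_0)|\le C\delta^{r-j-1/2}\le C\sqrt\delta,\qquad j<r .$$
The common kernel of these functionals, over all such roots, is $V$. Hence $|v''|\le C\sqrt\delta$.

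Split the circle at distance $\eta=\delta^{1/(2p+1)}$ from these roots. Near them, use the Cauchy–Schwarz inequality and $\|P_{v''}/c_\delta\|\le C$. Away from them, use $|c_\delta|\ge\eta^p/C$. We get
$$\int|P_{v''}/c_\delta|\le C(\sqrt\eta+\sqrt\delta\,\eta^{-p})\le C\delta^\kappa .$$
Thus $|\bar v^T\mathcal I_\delta v''|\le C|\bar v|\delta^\kappa$ for every $\bar v\in V$. From $\mathcal I_\delta v=x$ it follows that
$$v''^T\mathcal I_\delta v''=x^Tv''-v'^T\mathcal I_\delta v''\le C\delta^\kappa,\qquad\bar v^T\mathcal I_\delta v'=\bar v^Tx+O(|\bar v|\delta^\kappa).$$

By dominated convergence, $\mathcal I_\delta\to\mathcal I$ on $V$, so $v'\to\Gamma x$. Consequently $x^T\pi^\delta=v^T\psi$ converges in mean square to $x^T\pi:=c^{-1}(\Gamma x)^T\varphi$. After cancellation of the unit-circle factor in (24), this is a stable strictly causal filter of $(u,w)$. Its variance is $\mathcal I(\Gamma x)=x^T\Gamma x$.

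Finally, each factor $(1-z_i\lambda)/(1-\rho z_i\lambda)$ is bounded by 2 and lies within $\sqrt\delta$ of 1 in $L^2$. Hence $\|1-c/c_\delta\|_\infty\le C$ and $\|1-c/c_\delta\|^2\le C\delta$. The part $v'$ therefore contributes at most $C\delta$ to (21), and the part $v''$ at most $C\delta^\kappa$. $\blacksquare$
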